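# The Price of "No Negative Transfer" Against an Arbitrary Target-Only Estimator

Claude

*Autonomous unpublished manuscript*

The weighted extension of LoRT (Anonymous, n.d.) shows that a transfer estimator can keep the worst-case rate of target-only tensor regression when the source–target distances are known. It leaves the complete avoidance of negative transfer open. A rate guarantee still allows a risk many times larger than that of the estimator the user would otherwise have run. We study the literal requirement: given *any* target-only estimator, transfer must not increase its risk, at any parameter and for any sources, by more than a prescribed tiny amount.

We determine how much positive transfer survives this requirement. In the Gaussian location model over any bounded star-shaped set, the unavoidable squared error is governed by the minimax *testing radius* to the first power, whereas certifying the source by a test costs its square. For low-tubal-rank regression with isotropic Gaussian design, we obtain the tradeoff between harm and gain up to universal constants, for tolerances from polynomially to exponentially small. When the design covariance is unknown, a second term appears. We show that it is sharp for nearly square tensors with boundedly many slices and bounded rank at least two.

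Guarantees for structured transfer usually compare rates (Li et al., 2022; Duan & Wang, 2023; He et al., 2024). This includes the adaptation theory of Chakraborty & Maity (2026) and the target-certified projection of Lim & Kolar (2026). Pointwise comparisons are available for particular baselines through shrinkage (Green & Strawderman, 1991; Wang & Lin, 2026), and for affine or Lipschitz estimators through unbiased risk estimation (Bellec, 2018; Bellec & Zhang, 2021). Our baselines need only be measurable. The formulation and its Bayesian dual descend from Hodges & Lehmann (1952) and Bickel (1983). The testing arguments adapt Ingster et al. (2010). Our main lower bound uses the Poisson weights of Ruelle (1987), and the one for unknown covariance adapts a perturbation of Cai & Guo (2017).

***The regression results assume Gaussian covariates and noise, a known noise level and rank bound, and a target sample at least proportional to the number of free parameters. The estimators are obtained by convex duality, and we do not claim that they can be computed efficiently.***

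## 1. Model and Results

The target sample is

$$y_i=\langle X_i,\theta\rangle+\sigma z_i,\qquad \mathrm{vec}(X_i)\sim N(0,\Sigma),\quad z_i\sim N(0,1),\qquad i\le N_T, \tag{1}$$

with all $X_i,z_i$ independent. The parameter lies in the set $\Theta_r$ of $d_1\times d_2\times d_3$ tensors of tubal rank at most $r$. This means that, after a fixed orthogonal transform of the third mode, every frontal slice has rank at most $r$. We take $d_1\ge d_2\ge r$ and put

$$D=d_1d_2d_3,\qquad p=rd_1d_3,\qquad q=rd_2d_3 .$$

The sources may be any data independent of the target sample. In LoRT they are $K$ regressions whose parameters lie at tubal nuclear distances $h_1,\dots,h_K$ from $\theta$, and $N$ is the total sample size.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathcal R(g,\theta)=\mathbb E\|g-\theta\|^2$ for the risk. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

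**Theorem 1 (Informal).** *Let $\Sigma=I$ and $N_T\gtrsim p$. Any transfer estimator that uses the sources and half of the target sample can be modified so that its risk never exceeds that of a given full-sample target-only estimator by more than $\sigma^2p^{-C}/N_T$. Up to logarithmic factors, the modification adds*

$$\sigma^2\,\frac{\min(D,N_T)^{1/4}}{N_T} \tag{2}$$

*to its rate. For some target-only estimators this term is unavoidable, however many perfect sources are available.*

The corresponding detection rate is $\sigma^2\min(D,N_T)^{1/2}/N_T$. Safe transfer can therefore reach a polynomially smaller error than a test on the target sample could certify.

### 1.1. Safe Transfer and the Testing Radius

A *baseline* is a measurable function $f$ of the whole target sample. A *pilot* is any estimator $\hat\mu$ computed from the sources and the first $\lfloor N_T/2\rfloor$ target observations.

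**Definition.** An estimator $g$ is *$L$-safe for $f$* if

$$\mathcal R(g,\theta)\le \mathcal R(f,\theta)+e^{-L}\sigma^2/N_T \tag{3}$$

for every $\theta\in\Theta_r$, every covariance under consideration, and every law of the sources.

The mechanism is clearest in the location model $Y\sim N(\theta,I_D)$, $\theta\in\Theta$, with the value suggested by the sources placed at the origin. Define the price of safety by

$$\mathcal P(L)=\sup_f\ \inf\big\{\mathcal R(g,0):\ \mathcal R(g,\theta)\le\mathcal R(f,\theta)+e^{-L}\ \ \forall\theta\in\Theta\big\}.$$

Let $a(L)$ be the infimum of those $a$ for which some test of $\theta=0$ against $\{\theta\in\Theta:\|\theta\|\ge a\}$ has type I plus maximal type II error at most $e^{-L}$.

**Theorem 2.** *Let $\Theta\subset\mathbb R^D$ be star-shaped about $0$, with $R=\sup_\Theta\|\theta\|<\infty$ and $R\ge1$. For $C\log(eR)\le L\le R^2$,*

$$\mathcal P(L)\asymp\sqrt L\;a(L). \tag{4}$$

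Projecting $f$ onto a confidence ball around the origin gives only a bound of order $a(L)^2$.

### 1.2. When the Design Covariance Is Known to Be Isotropic

For regression, the role of $a(L)^2$ is played by

$$A(L)=\min\Big\{\sqrt{LD},\ \sqrt{LN_T},\ \sqrt{p(q+L)}\Big\}.$$

**Theorem 3.** *Let $\Sigma=I$, $N_T\ge Cp$ and $C\log(ep)\le L\le p$.*

(I) (Attainability) *For every baseline $f$ and every pilot $\hat\mu$, there is an estimator $g$ that is $L$-safe for $f$ and satisfies, for all $\theta\in\Theta_r$ and all sources,*

$$\mathcal R(g,\theta)\lesssim \mathbb E\min\Big\{\|\hat\mu-\theta\|^2,\frac{\sigma^2p}{N_T}\Big\}+\frac{\sigma^2}{N_T}\sqrt{L\,A(L)}. \tag{5}$$

(II) (Optimality) *There is a baseline $f$ with $\sup_{\Theta_r}\mathcal R(f,\theta)\lesssim\sigma^2p/N_T$ such that every estimator $g$ that is $L$-safe for $f$ has*

$$\mathcal R(g,0)\gtrsim \frac{\sigma^2}{N_T}\sqrt{L\,A(L)}. \tag{6}$$

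*This holds under every law of the sources, including $h_1=\dots=h_K=0$.*

(III) (Larger tolerances) *There is a baseline for which every estimator either has risk at least $c$ times (2) at $\theta=0$, or exceeds the baseline's risk by that amount at some $\theta\in\Theta_r$.*

The result has three consequences.

- **No knowledge of the $h_k$ is needed for safety.** The pilot may be the weighted LoRT estimator with guessed distances. If its squared error is at most $E$ with probability $1-\eta$, the first term of (5) is at most $E+\eta\sigma^2p/N_T$. If the guesses are wrong, (3) still holds.
- **Safe pooling has a sharp limit.** Suppose the sources also follow (1) with $\Sigma=I$. Every baseline admits an $L$-safe estimator with risk $\lesssim\sigma^2p/N$ at $h_1=\dots=h_K=0$ if and only if $N/N_T\lesssim p/\sqrt{LA(L)}$. Sufficiency follows with the pooled least squares pilot of Lemma 3, and necessity from (6).
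- **Zero tolerance can exclude any gain in rate.** At $L=p$, the right side of (6) is of order $\sigma^2p/N_T$.

### 1.3. When the Design Covariance Is Unknown

Now require (3) for every $\Sigma$ with spectrum in $[1/2,2]$, and put $A^\circ(L)=\min\{\sqrt{LN_T},p\}$.

**Theorem 4.** *Let $N_T\ge Cp$ and $C\log(ep)\le L\le p$. Part (I) of Theorem 3 holds over this covariance class with $\sqrt{LA(L)}$ replaced by*

$$\sqrt{LA^\circ(L)}+\frac{p\,A^\circ(L)}{N_T}. \tag{7}$$

*If $r\ge2$, part (II) holds, at $\theta=0$ and $\Sigma=I$, with $\sqrt{LA(L)}$ replaced by*

$$\sqrt{LA(L)}+\frac{\sqrt D\,\min\{\sqrt{LN_T},\sqrt D\}}{N_T}. \tag{8}$$

*If moreover $r$, $d_3$ and $d_1/d_2$ are bounded, then (7) and (8) agree up to constants depending on these bounds.*

The last assertion holds because then $p\asymp q\asymp\sqrt D$. In that case, take $L\asymp\log p$ and $p\lesssim N_T\le p^2$, and ignore logarithms. In units of $\sigma^2/N_T$, the price is $N_T^{1/4}$ for known isotropic covariance and $N_T^{1/4}+p/\sqrt{N_T}$ for unknown covariance. So for $N_T$ polynomially below $p^{4/3}$, knowing the covariate distribution makes safety polynomially cheaper, although the target-only rate $\sigma^2p/N_T$ does not require this knowledge.

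## 2. Proofs of Theorems 2–4

We set $\sigma=1$ and work in the transform domain. Consider a family $(P_i)$ with parameters $\delta_i$ and positive densities $\ell_i$ with respect to a null law $P_0$. For a finite measure $\pi$ of total mass $|\pi|$, write

$$Q_\pi=\int\ell_i\,d\pi,\qquad m_\pi=Q_\pi^{-1}\int\delta_i\ell_i\,d\pi .$$

Thus $m_\pi$ is the posterior mean. The lemmas stated below are proved in Section 3.

### 2.1. Proof of the Upper Bounds

The first lemma reduces the construction of a safe estimator to an inequality about two mixtures. The baseline does not appear in that inequality.

**Lemma 1 (Duality).** *Let $\|\delta_i\|\le b$ for all $i$, and let $B$ be an event. Suppose that for all nonzero finitely supported $\pi_0,\pi_1$,*

$$\mathbb E_0\Big[1_B\frac{Q_{\pi_0}Q_{\pi_1}}{Q_{\pi_0}+Q_{\pi_1}}\|m_{\pi_1}\|^2\Big]\le\varepsilon|\pi_1|+\int(\kappa\|\delta_i\|^2+\tau)\,d\pi_0 . \tag{9}$$

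*Then for every $f$ there is a $g$ with $\|g\|\le b$ such that, for all $i$,*

$$\mathbb E_i[1_B\|g-\delta_i\|^2]\le\min\Big\{\mathbb E_i[1_B\|f-\delta_i\|^2]+2\varepsilon,\ (2+2\kappa)\|\delta_i\|^2+2\tau\Big\}.$$

The trivial bound on the left side of (9) is quadratic in the radius. The next lemma makes it linear.

**Lemma 2 (Overlap of mixtures).** *Let $v\sim N(0,I)$, and let $\phi$ have a Lipschitz derivative with $\rho/2\le\phi'\le3\rho/2$ and $-a^{-2}\le\phi''\le0$. For $i$ in finite sets $I_0,I_1$, let $\|x_i\|\le a$ and $k_i=c_ie^{\phi(\langle v,x_i\rangle)}$ with $c_i>0$. Put $Q_j=\sum_{I_j}k_i$ and $M_j=Q_j^{-1}\sum_{I_j}x_ik_i$. Then, for $t\ge1$,*

$$\mathbb E\Big[\frac{Q_0Q_1}{Q_0+Q_1}\|M_1\|^2\Big]\lesssim\sum_{I_0}\Big(\|x_i\|^2+\frac{ta}{\rho}\Big)\mathbb Ek_i+\frac a\rho e^{-t^2/4}\sum_{I_1}\mathbb Ek_i .$$

Throughout this subsection we take $t^2=12L$.

**Upper bound in Theorem 2.** We first note that

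$$a(kL)\lesssim\sqrt k\,a(L)\qquad(k\ge1,\ L\ge4). \tag{10}$$

Indeed, auxiliary noise turns $Y$ into $m=\lceil8k\rceil$ independent $N(\theta/\sqrt m,I)$ vectors, and $\theta/\sqrt m\in\Theta$. A majority vote over them has total error at most $2^{m+1}e^{-Lm/2}\le e^{-kL}$. Also $a(L)\le R$, and $a(L)\ge1$ by a two-point comparison.

Let $a=2a(2L)$. Thresholding a test at $1/2$ gives an acceptance region $B$ with $P_0(B^c)\le2e^{-2L}$ and $P_\theta(B)\le2e^{-2L}$ for $\|\theta\|\ge a$. Lemma 2 with $\phi(s)=s$ gives (9) on $\{\theta\in\Theta:\|\theta\|\le a\}$, with $\tau\lesssim ta$ and $\varepsilon\lesssim Re^{-3L}$.

Use the estimator of Lemma 1 on $B$. On $B^c$, use the projection of $f$ onto the ball of radius $R$. The excess over the risk of $f$ is at most $2\varepsilon$ when $\|\theta\|\le a$, and at most $18R^2e^{-2L}$ otherwise. Both are at most $e^{-L}$. The risk at $0$ is at most $2\tau+2R^2e^{-2L}\lesssim\sqrt L\,a(L)$. ∎

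For regression we need two localization lemmas. Let $T=\Theta_{2r}$ and $T_1=\{u\in T:\|u\|\le1\}$. In both lemmas, $y=X\delta+z$ consists of $n\asymp N_T$ observations, $n\ge Cp$, $\delta\in T$, and $\Sigma$ has spectrum in $[1/2,2]$. Put

$$\rho=\|y\|,\qquad v=X^\top y/\rho .$$

**Lemma 3.** *Let $\hat\delta$ be the least squares estimator over $T$. There is a $\bar b=C\sqrt{p/n}$ with the following properties.*

*(a) $\mathbb E\|\hat\delta-\delta\|^4\lesssim\bar b^4$ and $\mathbb P(\|\hat\delta-\delta\|>\bar b)\lesssim e^{-8p}$.*

*(b) If $\|\delta\|\le3\bar b$, the following event $\mathcal D$ has probability $1-O(e^{-8p})$:*

$$\tfrac n2\le\rho^2\le4n,\qquad \sup_{u\in T_1}|\langle v,u\rangle|\le C\sqrt p,\qquad \sup_{u\in T_1}\|Xu\|^2\le4n,$$

$$\|m\|^2\le C(\|Xm\|^2+p)/n\quad\text{for all } m\in\mathrm{conv}\,T_1 .$$

**Lemma 4.** *Let $A=A(L)$ if $\Sigma=I$ is known, and $A=A^\circ(L)$ otherwise. There is a statistic $U\ge0$ such that, whenever $\|\delta\|\le3\bar b$, with probability $1-O(e^{-8L})$,*

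$$\|\delta\|^2\le U^2\le C_1(\|\delta\|^2+A/n). \tag{11}$$

**Upper bounds in Theorems 3 and 4.** Condition on the sources and the first half of the target sample, and let $n=\lceil N_T/2\rceil$. Let $\mu$ be a nearest point of $\Theta_r$ to $\hat\mu$. Then $\delta=\theta-\mu$ lies in $T$, and $\|\delta\|\le2\|\hat\mu-\theta\|$. Subtract $X\mu$ from the remaining responses and $\mu$ from $f$. It suffices to prove the bounds conditionally, for all $\delta\in T$.

Put $b^2=2C_1A/n$. Since $A\le\sqrt2\,p$, we have $b\lesssim\bar b$ and $b\le1$. Define

$$B=\{\|\hat\delta\|\le2\bar b,\ U\le b\}\cap\mathcal D .$$

We verify (9) for the compact family of pairs $i=(\delta,\Sigma)$ with $\delta\in bT_1$. The null law $P_0$ has $\delta=0$ and $\Sigma=I$.

*Case 1: $\Sigma=I$.* Let $X_\perp=X-yv^\top/\rho$. Under $P_0$, the vector $v$ is standard Gaussian and independent of $(y,X_\perp)$, and

$$\ell_\delta=\exp\big(\rho s-s^2/2-\|X_\perp\delta\|^2/2\big),\qquad s=\langle v,\delta\rangle .$$

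Let $\phi(s)=\rho s-s^2/2$ for $|s|\le\rho/2$, continued outside this interval by its tangent lines. Let $k_\delta=\exp(\phi(s)-\|X_\perp\delta\|^2/2)$. On $B$ we have $|s|\le Cb\sqrt p\le\rho/2$, so $k_\delta=\ell_\delta$ there.

Next we compare total masses. With $\beta=\|\delta\|>0$, the functions $s^2/(2\beta^2)-\phi(s)$ and $s^2/(2\beta^2)-\rho s+s^2/2$ have the same minimum, attained at $\rho\beta^2/(1+\beta^2)\le\rho/2$. The first has second derivative at least $\beta^{-2}$, and the second has second derivative $\beta^{-2}+1$. Hence

$$\mathbb E_0[k_\delta\mid y,X_\perp]\le\sqrt2\,\mathbb E_0[\ell_\delta\mid y,X_\perp].$$

Apply Lemma 2 conditionally on $(y,X_\perp)$ with $x_i=\delta_i$ and $a=b$, and integrate over $\{\rho^2\ge n/2\}$. This gives (9) with

$$\kappa\lesssim1,\qquad\tau\lesssim\sqrt{LA}/n,\qquad\varepsilon\lesssim\sqrt p\,e^{-3L}/n. \tag{12}$$

*Case 2: $\Sigma$ unknown.* Condition on a design $X$ satisfying the last two conditions in $\mathcal D$. Each $\ell_i$ is then a constant times $\exp\langle y,X\delta_i\rangle$. Apply Lemma 2 to the Gaussian vector $y$, with $\phi(s)=s$, $x_i=X\delta_i$ and $a=2b\sqrt n$. Here $M_1=Xm_{\pi_1}$. Since $m_{\pi_1}\in b\,\mathrm{conv}\,T_1$,

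$$\|m_{\pi_1}\|^2\le C\big(\|M_1\|^2+pb^2\big)/n .$$

The mixture factor in (9) is at most $Q_{\pi_0}$. Integrating over $X$ therefore gives (12) with $CpA/n^2$ added to $\tau$.

*The estimator.* In both cases define $g$ as follows.

- On $B$, use the estimator of Lemma 1.
- On $B^c\cap\{\|\hat\delta\|\le2\bar b\}$, project $f$ onto the ball with center $0$ and radius $\min(U,3\bar b)$.
- Otherwise, project $f$ onto the ball with center $\hat\delta$ and radius $\bar b$.

We always have $\|g-\hat\delta\|\lesssim\bar b$, so $\mathbb E\|g-\delta\|^4\lesssim\bar b^4$.

Let $\mathcal E$ be the event that $\|\hat\delta-\delta\|\le\bar b$ and, if $\|\delta\|\le3\bar b$, that $\mathcal D$ and (11) also hold. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $Cpe^{-4L}/n$ to the risk.

On $\mathcal E\cap B^c$, the ball used contains $\delta$, so $g$ has no larger loss than $f$. Its loss is also $O(\min\{\|\delta\|^2,\bar b^2\})$. To see this, note that in the third branch $\|\delta\|>\bar b$ and the loss is at most $4\bar b^2$. In the second branch, $\|\delta\|\le3\bar b$ and $U>b$, so (11) gives $U^2\le2C_1\|\delta\|^2$.

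If $\|\delta\|>b$, then $\mathcal E\cap B$ is empty. If $\|\delta\|\le b$, Lemma 1 controls the contribution of $B$. Summing these contributions and using $L\ge C\log(ep)$ proves (3), (5) and (7).

*Measurability.* It remains to choose $g$ measurably in the conditioning data. On $B$ we may assume $\|f\|\le b$. The constraints of Lemma 1 then depend on $f$ only through the continuous function $i\mapsto\mathbb E_i[1_B\|f-\delta_i\|^2]$ on a compact set. Fix a sequence of baselines whose functions are uniformly dense among these, together with an estimator for each. Use the first one within distance $\varepsilon$. This choice is measurable and only replaces $2\varepsilon$ by $3\varepsilon$. ∎

### 2.2. Proof of the Lower Bounds

Fix the law of the sources. Averaging over the source data does not increase any risk, so we may assume that $g$ depends only on the target data.

Suppose that the risk of $g$ exceeds that of $m_\pi$ by at most $H\ge0$, $\pi$-almost everywhere. The integrated excess equals $\mathbb E_0[Q_\pi\|g-m_\pi\|^2]$. Moreover, $Q\|g-m\|^2+\alpha\|g\|^2\ge\alpha Q\|m\|^2/(\alpha+Q)$. Hence, for every $\alpha>0$,

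$$\mathcal R(g,0)+H|\pi|/\alpha\ \ge\ \tfrac12\,\mathbb E_0\big[1\{Q_\pi\ge\alpha\}\|m_\pi\|^2\big]. \tag{13}$$

A prior that is hard to detect may have a very small posterior mean. The following lemma replaces it with a discrete prior that remains hard to detect but whose posterior occasionally concentrates on one atom.

**Lemma 5 (From testing to transfer).** *Let $\nu$ be a prior on parameters of norm $b$. Let $t\ge1$, $a\ge2t$ and $J\in\mathbb R$. Assume that $\mathbb E_0[1/Q_\nu]\le e^{t^2}$ and that, on the support of $\nu$,*

$$\mathbb E_\theta\, e^{\lambda(\log\ell_\theta-J)}\le e^{\lambda^2a^2}\qquad(|\lambda|\le1).$$

*Then there is a baseline $f$ such that every $g$ satisfies either $\mathcal R(g,0)\ge ctb^2/a$, or*

$$\mathcal R(g,\theta)-\mathcal R(f,\theta)\ge c\,(tb^2/a)\,e^{-Ct^2}$$

*for some $\theta$ in the support of $\nu$.*

**Lemma 6.** *There is a symmetric distribution on the unit tensors of $\Theta_r$ such that independent draws $u,u'$ satisfy $\mathbb Ee^{\lambda\langle u,u'\rangle}\le e^{t^2/2}$ whenever*

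$$1\le t^2\le p,\qquad 0\le\lambda\le c\min\{t\sqrt D,\sqrt{p(q+t^2)}\}.$$

We also use reverse hypercontractivity (Borell, 1982). It states that, for $h>0$ and independent standard Gaussian vectors $Y,Z$, the function $\bar h(y)=\mathbb Eh(y/2+\sqrt3Z/2)$ satisfies $\mathbb E[1/\bar h(Y)]\le(\mathbb E\sqrt{h(Y)})^{-2}$.

Let $2\nu$ denote the image of $\nu$ under $\theta\mapsto2\theta$. In a location model, $h=Q_{2\nu}$ gives $\bar h=Q_\nu$. With Hölder's inequality and $\mathbb E_0Q_{2\nu}=1$, we get

$$\mathbb E_0[1/Q_\nu]\le\big(\mathbb E_0\sqrt{Q_{2\nu}}\big)^{-2}\le\mathbb E_0Q_{2\nu}^2 . \tag{14}$$

The inequality between the outer terms also holds in regression, by conditioning on $X$.

**Lower bound in Theorem 2.** Let $L'=cL$ with $c$ small, and put $t^2=4L'$ and $a=a(L')/4$. By (10), $a\asymp a(L)$.

If $a<2t$, take $\pi$ to be a unit mass at a point of $\Theta$ of norm $t$. Then $P_0(Q_\pi\ge e^{-t^2/2})=1/2$. So (13) with $H=e^{-L}$ gives $\mathcal R(g,0)\gtrsim t^2\gtrsim ta$.

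Now suppose $a\ge2t$. By the minimax theorem for tests, some finitely supported prior $\nu'$ on $\{\theta\in\Theta:\|\theta\|\ge2a\}$ has Bayes error $\mathbb E_0\min(1,Q_{\nu'})>e^{-L'}$. Let $\bar\nu$ be its image under $\theta\mapsto\bar\theta=2a\theta/\|\theta\|$.

The Bayes acceptance region $S=\{Q_{\bar\nu}\le1\}$ is convex. Hence $\theta\mapsto P_\theta(S)$ is log-concave, and $P_{\bar\theta}(S)\ge P_\theta(S)P_0(S)$. If $P_0(S)\ge1/2$, using $S$ against $\nu'$ shows that the Bayes error of $\bar\nu$ is at least $e^{-L'}/2$. If $P_0(S)<1/2$, the same bound is immediate.

Define $\nu$ by $2\nu=\bar\nu$. Since $\sqrt Q\ge\min(1,Q)$, (14) gives $\mathbb E_0[1/Q_\nu]\le4e^{2L'}\le e^{t^2}$. Apply Lemma 5 with $b=a$ and $J=a^2/2$. For small $c$, its second alternative contradicts safety. Therefore $\mathcal R(g,0)\gtrsim ta$. ∎

**Lower bounds in Theorem 3.** Here $n=N_T$. We first make a reduction. Given a baseline $f$, project it onto the ball of radius $\bar b$ around the full-sample estimator of Lemma 3. The resulting baseline has risk $O(p/n)$ and exceeds the risk of $f$ by at most $Cpe^{-4p}/n\le e^{-L}/n$. So for part (II) it suffices to find any baseline that forces (6) when the tolerance is $2e^{-L}/n$.

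Let $c_2$ be small, $1\le t^2\le c_2^2p/16$, $a^2=c_2A(t^2)$ and $b^2=a^2/n$. Since $A(t^2)\ge t\sqrt p$, we have $a\ge2t$. Let $\nu$ be the law of $bu$, with $u$ as in Lemma 6. For $|\lambda|\le1$ and $b^2\le1/4$,

$$\mathbb E_\theta\ell_\theta^\lambda=\big(1-\lambda(1+\lambda)b^2\big)^{-n/2}\le\exp(\lambda a^2/2+\lambda^2a^2).$$

Also, by Lemma 6 and $a^4/n\le c_2^2t^2$,

$$\mathbb E_0Q_{2\nu}^2=\mathbb E\big[(1-4b^2\langle u,u'\rangle)^2-16b^4\big]^{-n/2}\le e^{Ca^4/n}\,\mathbb Ee^{4a^2\langle u,u'\rangle}\le e^{t^2}.$$

By (14), Lemma 5 applies with $J=a^2/2$, and $tb^2/a=ta/n$.

For part (II), take $t^2=c_1L$ with $c_1$ small. The second alternative of Lemma 5 then gives an excess risk above $2e^{-L}/n$, so the first alternative holds, and this is (6). For part (III), take $t=1$. Since $pq\ge D$, we have $A(1)=\min(D,n)^{1/2}$. ∎

**Lower bound in Theorem 4.** The first term of (8) follows from the preceding proof. We may therefore assume that the second term is the larger one, and we use the same reduction to tolerance $2e^{-L}/n$.

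Let $e$ be a coordinate tensor in the first column. Draw $u$ from Lemma 6 with rank one, on the remaining $d_2-1$ columns. Set

$$\kappa^2=c\sqrt D/n,\qquad\beta^2=c\min\{\sqrt D,\sqrt{Ln}\}/n,$$

$$\theta=\beta(u-\kappa e),\qquad\Sigma=I+\kappa(eu^\top+ue^\top).$$

These parameters are allowed because $r\ge2$ and $\kappa$ is small. Call the resulting prior $\pi$. The $e$-coordinate of $\theta$ is constant, so $\|m_\pi\|^2\ge\beta^2\kappa^2$.

Write $X_i=x_ie+X_i'$ with $X_i'\perp e$. We have $\Sigma\theta=\beta(1-\kappa^2)u$. Hence $x_i\sim N(0,1)$ and $y_i\sim N(0,1+w)$ are independent, where $w=\beta^2(1-\kappa^2)$. Given these variables, $X_i'\sim N(\xi_iu,\,I-\gamma uu^\top)$ on $e^\perp$, where

$$\xi_i=\kappa x_i+\frac{\beta(1-\kappa^2)}{1+w}\,y_i,\qquad\gamma=\kappa^2+\frac{\beta^2(1-\kappa^2)^2}{1+w}\le2\kappa^2 .$$

Thus $Q_\pi=Q'Q''$, where $Q'$ is the likelihood ratio of $y$ and $Q''$ is the conditional mixture likelihood ratio of $X'$.

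With $P_0$-probability at least a positive constant, $n\le\|y\|^2\le2n$ and $\|x\|^2\le2n$. On this event, $\log Q'\ge-nw^2/2\ge-L/2$ and $\|\xi\|^2\le8n\kappa^2$. Writing $s=\langle u,u'\rangle$, a Gaussian integration gives

$$\mathbb E_0[Q''^2\mid x,y]=\mathbb E\Big[(1-\gamma^2s^2)^{-n/2}\exp\frac{s\|\xi\|^2}{1+\gamma s}\Big]\le\mathbb Ee^{Cn\kappa^2|s|}\le4,$$

where the last step is Lemma 6 with $t=1$. By the Paley–Zygmund inequality, $P_0(Q_\pi\ge e^{-L/2}/2)\gtrsim1$. Now (13) gives

$$\mathcal R(g,0)\ge c'\beta^2\kappa^2-4e^{-L/2}/n,$$

which yields the second term of (8). ∎

## 3. Proof of Lemmas

### 3.1. Proof of Lemma 1

The maps with $\|g\|\le b$ form a weakly compact convex subset of $L^2(P_0)$. Each required inequality defines a closed convex subset. By compactness it suffices to satisfy finitely many of them at once. By finite-dimensional separation, it then suffices to satisfy each nonnegative linear combination of those.

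Let $\pi_1$ weight the constraints that involve $f$, and let $\pi_0$ weight the others. If $\pi_1=0$, take $g=0$. If $\pi_0=0$, take $g=m_{\pi_1}$. Otherwise write $Q_j=Q_{\pi_j}$ and $m=m_{\pi_1}$, and take $g=wm$ with $w=Q_1/(Q_0+Q_1)$.

Since $m$ minimizes the posterior loss under $\pi_1$,

$$\int\mathbb E_i[1_B\|g-\delta_i\|^2]\,d\pi_1\le\int\mathbb E_i[1_B\|f-\delta_i\|^2]\,d\pi_1+\mathbb E_0[1_BQ_1(1-w)^2\|m\|^2].$$

We also have

$$\int\mathbb E_i[1_B\|g-\delta_i\|^2]\,d\pi_0\le2\int\|\delta_i\|^2d\pi_0+2\,\mathbb E_0[1_BQ_0w^2\|m\|^2].$$

Add these inequalities, use $Q_1(1-w)^2+Q_0w^2=Q_0Q_1/(Q_0+Q_1)$, and apply (9). ∎

### 3.2. Proof of Lemma 2

Let $\Phi(s)=\rho\int_{-\infty}^se^{\phi}$. The bounds on $\phi'$ give $\frac23e^\phi\le\Phi\le2e^\phi$. Define

$$\tilde Q_j=\sum_{I_j}c_i\Phi(\langle v,x_i\rangle),\qquad u_j=\frac{\nabla\log\tilde Q_j}{\rho}=\frac{Q_j}{\tilde Q_j}M_j,\qquad\psi=\log\Big(1+\frac{\tilde Q_0}{\tilde Q_1}\Big).$$

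The function $\psi$ is nonnegative and Lipschitz. With $\tilde\Lambda=\tilde Q_0\tilde Q_1/(\tilde Q_0+\tilde Q_1)$, differentiation gives

$$-\rho^{-2}\langle\nabla\tilde Q_1,\nabla\psi\rangle=\tilde\Lambda\langle u_1,u_1-u_0\rangle\ge\tfrac12\tilde\Lambda\big(\|u_1\|^2-\|u_0\|^2\big).$$

We have $\|u_1\|\ge\|M_1\|/2$ and $\tilde\Lambda\ge\frac23Q_0Q_1/(Q_0+Q_1)$. By Jensen's inequality, $\tilde\Lambda\|u_0\|^2\le\frac32\sum_{I_0}\|x_i\|^2k_i$. Therefore

$$\frac{Q_0Q_1}{Q_0+Q_1}\|M_1\|^2\le9\sum_{I_0}\|x_i\|^2k_i-\frac{12}{\rho}\sum_{I_1}k_i\langle x_i,\nabla\psi\rangle. \tag{15}$$

Let $V_i(v)=\|v\|^2/2-\phi(\langle v,x_i\rangle)$ and $\xi_i=-\langle\nabla V_i,x_i\rangle$. Integration by parts gives

$$-\mathbb E[k_i\langle x_i,\nabla\psi\rangle]=\mathbb E[k_i\xi_i\psi].$$

Since $\nabla^2V_i\preceq2I$, we have $V_i(v+\lambda x_i)\le V_i(v)-\lambda\xi_i+\lambda^2a^2$. By translation invariance of Lebesgue measure, the moment generating function of $\xi_i$ under the density proportional to $e^{-V_i}$ is at most $e^{\lambda^2a^2}$. Its upper tail at $s$ is thus at most $e^{-s^2/(4a^2)}$, and so

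$$\mathbb E[k_i(\xi_i-ta)_+^2]\le4a^2e^{-t^2/4}\,\mathbb Ek_i .$$

From $e^\psi-1\ge\psi+\psi^2/2$ we get

$$\xi_i\psi\le ta\,(e^\psi-1)+\frac{(\xi_i-ta)_+^2}{2ta}.$$

Finally, $Q_1(e^\psi-1)=Q_1\tilde Q_0/\tilde Q_1\le3Q_0$. Taking expectations in (15) proves the lemma. ∎

### 3.3. Proof of Lemma 3

Let $S_k$ be the set of unit tensors of tubal rank at most $kr$, for $k\le8$. For a standard Gaussian tensor $G$ with slices $G_j$,

$$\sup_{u\in S_k}\langle G,u\rangle^2\le kr\sum_j\|G_j\|_{\rm op}^2 .$$

So $S_k$ and its convex hull have Gaussian width $O(\sqrt p)$.

The matrix deviation inequality (Liaw et al., 2017) states that, for a symmetric subset $S$ of the unit ball with Gaussian width $w(S)$, with probability at least $1-2e^{-s^2}$,

$$\sup_{u\in S}\big|\,\|Xu\|-\sqrt n\,\|\Sigma^{1/2}u\|\,\big|\le C(w(S)+s). \tag{16}$$

This gives the last two conditions in $\mathcal D$. The first holds because $\rho^2\sim(1+\delta^\top\Sigma\delta)\chi_n^2$. Given $y$, the vector $v$ is Gaussian with mean $\rho\Sigma\delta/(1+\delta^\top\Sigma\delta)$ and covariance at most $\Sigma$. Gaussian concentration then gives the second condition, which proves (b).

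For (a), put $\kappa=\inf_{u\in S_4}\|Xu\|/\sqrt n$. Optimality of $\hat\delta$ gives

$$\|\hat\delta-\delta\|\le\frac{2}{n\kappa^2}\sup_{u\in S_4}\langle X^\top z,u\rangle .$$

Conditioning on $z$ shows that the supremum is $O(\sqrt{np})$, both in $L^8$ and with probability $1-O(e^{-8p})$. By (16), $\kappa\ge1/2$ with probability $1-O(e^{-8p})$. This proves the tail bound.

For the moment bound, it suffices to show $\mathbb E\kappa^{-16}\lesssim1$. Netting the slice-wise singular value decompositions, as in Candès & Plan (2011, Lemma 3.1), gives an $\epsilon^2$-net of $S_4$ of size $(C/\epsilon^2)^{Cp}$. Each point of the net has $\mathbb P(\|Xu\|\le2\epsilon\sqrt n)\le(C\epsilon)^n$. For small $\epsilon$, (16) gives $\sup_{S_8}\|Xu\|\le\sqrt n/\epsilon$ outside an event of probability $2e^{-cn/\epsilon^2}$. Hence $\mathbb P(\kappa<\epsilon)\le\epsilon^{n/2}$ for all $\epsilon\le c$, which suffices. ∎

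### 3.4. Proof of Lemma 4

It is enough to give one statistic for each term in the minimum defining $A$. For the term $p$, take $U=3\bar b$. For the term $\sqrt{LN_T}$, chi-square concentration gives $\rho^2-n=n\delta^\top\Sigma\delta+O(\sqrt{Ln})$, so we take $U^2=C((\rho^2-n)_++\sqrt{Ln})/n$.

Now let $\Sigma=I$, and write $\delta=\beta e$ with $\|e\|=1$. Given $y$, we can represent $v=G+\zeta e$, where $G$ is standard Gaussian and

$$\zeta=\frac{\rho\beta}{1+\beta^2}-\big(1-(1+\beta^2)^{-1/2}\big)\langle G,e\rangle .$$

With the required probability, $cn\beta^2-CL\le\zeta^2\le Cn\beta^2+CL$.

Let $\mathcal F$ be a finite family of $k$-dimensional subspaces such that $\max_{E\in\mathcal F}\|P_Eu\|\ge\|u\|/2$ for all $u\in T$. Put

$$S=\max_{E\in\mathcal F}\|P_Ev\|^2-k,\qquad L'=L+\log|\mathcal F|,\qquad A'=\sqrt{kL'}+L'.$$

By a union bound, with probability $1-O(e^{-8L})$ every $E\in\mathcal F$ satisfies

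$$\big|\,\|P_EG\|^2-k\,\big|\lesssim A',\qquad|\langle G,P_Ee\rangle|\lesssim\sqrt{L'}\,\|P_Ee\| .$$

Expanding the square gives $\zeta^2/8-CA'\le S\le2\zeta^2+CA'$. So $U^2=C(S_++A')/n$ satisfies (11) with $A'$ in place of $A$.

The family $\{\mathbb R^D\}$ gives $A'\lesssim\sqrt{LD}$. For the remaining term, take a $1/2$-net, in operator norm, of the projections of rank $\min(2r,d_2)$ on $\mathbb R^{d_2}$. It has size $e^{O(rd_2)}$. Let $\mathcal F$ consist of the subspaces obtained by prescribing one row space from this net for each slice. Then $k\le2p$ and $\log|\mathcal F|\lesssim q$, so $A'\lesssim\sqrt{p(q+L)}$. ∎

### 3.5. Proof of Lemma 5

Put

$$W_\theta=\log\ell_\theta-J,\qquad \eta=t/a\le\tfrac12,\qquad \zeta=1-\eta,\qquad Z=\int\ell_\theta e^{-\eta W_\theta}d\nu .$$

The moment assumption at $\lambda=-\eta,\ \eta,\ -2\eta$ gives, respectively,

$$\mathbb E_0Z\le e^{t^2},\qquad\mathbb E_0\int_{W_\theta>8at}\ell_\theta\,d\nu\le e^{-7t^2},\qquad\mathbb E_0\int_{W_\theta<-19at}\ell_\theta e^{-\eta W_\theta}d\nu\le e^{-15t^2}.$$

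Apply Markov's inequality with factor $10$ to these three quantities and to $1/Q_\nu$. On an event $\mathcal G$ with $P_0(\mathcal G)\ge3/5$, we obtain $\int_{W_\theta\le8at}\ell_\theta\, d\nu\ge e^{-t^2}/20$, and hence

$$e^{-12t^2}\le Z\le10e^{t^2},\qquad\int_{W_\theta\ge-19at}\ell_\theta e^{-\eta W_\theta}d\nu\ge Z/2. \tag{17}$$

*The random prior.* Set

$$\alpha=e^{-24t^2}/\eta,\qquad\bar x=(40e^{t^2}/\eta)^2,\qquad\bar\omega=6\bar xe^{19at}.$$

Independently of the data, let $(\omega_j,\theta_j)$ be a Poisson process with intensity $e^J\omega^{-1-\zeta}\,d\omega\,\nu(d\theta)$ on $\{0<\omega\le\bar\omega\}$. Let $\pi$ give mass $e^{-J}\omega_j$ to $\theta_j$. Then

$$\mathbb E|\pi|=\bar\omega^\eta/\eta\le\alpha e^{Ct^2}. \tag{18}$$

*A dominant posterior atom.* Fix data in $\mathcal G$. The unnormalized posterior masses $x_j=\omega_je^{W_{\theta_j}}$ sum to $Q_\pi$. They form a Poisson process with intensity

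$$x^{-1-\zeta}\int\ell_\theta e^{-\eta W_\theta}\,1\{x\le\bar\omega e^{W_\theta}\}\,d\nu\ \le\ Zx^{-1-\zeta}.$$

Let $x_0=(2Z/(\zeta\eta))^{1/\zeta}$. By (17), $\alpha\le x_0\le\bar x$. Moreover,

$$\mathbb P\Big(\sum_jx_j>x_0\Big)\le\mathbb E\sum_j\min(x_j/x_0,1)\le\frac{Zx_0^{-\zeta}}{\zeta\eta}=\frac12 .$$

On $[3x_0,6x_0]$, (17) and the choice of $\bar\omega$ show that the intensity is at least $Zx^{-1-\zeta}/2$. Its integral over this interval is therefore at least $\eta/96$.

The Mecke formula (Last & Penrose, 2017, Theorem 4.1) states that a Poisson process $\Pi$ with intensity measure $\Lambda$ satisfies $\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mathbb EF(x,\Pi)\,\Lambda(dx)$ for $F\ge0$. It follows that the expected number of atoms in $[3x_0,6x_0]$ for which all other atoms sum to at most $x_0$ is at least $\eta/192$.

There can be at most one such atom. When it exists, $Q_\pi\ge\alpha$ and the atom carries posterior probability at least $3/4$, so $\|m_\pi\|\ge b/2$.

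*Choice of the baseline.* Let $G(\pi)=\mathbb E_0[1\{Q_\pi\ge\alpha\}\|m_\pi\|^2]$. We have shown that $\mathbb EG(\pi)\ge4\gamma$ with $\gamma=c\eta b^2$. So some realization with $0<|\pi|<\infty$ satisfies

$$G(\pi)\ge2\gamma\big(1+|\pi|/\mathbb E|\pi|\big).$$

Take $f=m_\pi$ for this realization. By (13), either $\mathcal R(g,0)\ge\gamma$, or the supremum of the excess risk is at least $\gamma\alpha/\mathbb E|\pi|$. Together with (18), this proves the lemma. ∎

### 3.6. Proof of Lemma 6

Let the $j$-th slice of $u$ be $S_jV_j^\top/\sqrt p$. Here $S_j$ is a $d_1\times r$ matrix of random signs, $V_j$ is a uniformly random $d_2\times r$ orthonormal frame, and all these matrices are independent. Then $\|u\|=1$.

Given the frames, $\langle u,u'\rangle$ is a bilinear form in two independent sign vectors. Its matrix $B$ satisfies

$$\|B\|_{\rm op}\le1/p,\qquad\|B\|^2=\frac{d_1}{p^2}\sum_j\|V_j^\top V_j'\|^2 .$$

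Replacing the signs by Gaussians increases the moment generating function. Since $\lambda\le p/2$, the conditional expectation of $e^{\lambda\langle u,u'\rangle}$ is at most

$$\det(I-\lambda^2B^\top B)^{-1/2}\le\exp\Big(s\sum_j\|V_j^\top V_j'\|^2\Big),\qquad s=\lambda^2d_1/p^2 .$$

*Case 1: $t^2\ge q$.* Since $\|V_j^\top V_j'\|^2\le r$, the exponent is at most $\lambda^2/p\le2c^2t^2$.

*Case 2: $t^2<q$.* Now $s\le2c^2d_2$. Realize $V_j$ as the polar factor of a $d_2\times r$ standard Gaussian matrix $G$. Then $\mathbb E[G\mid V_j]=\gamma V_j$, where

$$\gamma=\frac{\mathbb E\|G\|_*}{r}\ge\frac{(\mathbb E\|G\|)^2}{r\,\mathbb E\|G\|_{\rm op}}\gtrsim\sqrt{d_2}.$$

By Jensen's inequality,

$$\mathbb Ee^{s\|V_j^\top V_j'\|^2}\le(1-2s/\gamma^2)^{-r^2/2}\le e^{Csr^2/d_2}.$$

The product over the $d_3$ slices is at most $e^{C\lambda^2/D}\le e^{Cc^2t^2}$.

In both cases, taking $c$ small completes the proof. ∎

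## References

Anonymous. A preliminary extension of LoRT for "no negative transfer". Supplementary note to an ICML submission, n.d.

Bellec, P. C. Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, 46(1), 2018.

Bellec, P. C. and Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, 49(4), 2021.

Bickel, P. J. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press, 1983.

Borell, C. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

Cai, T. T. and Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45(2), 2017.

Candès, E. J. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

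Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. *arXiv:2605.09471*, 2026.

Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *The Annals of Statistics*, 51(5), 2023.

Green, E. J. and Strawderman, W. E. A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86, 1991.

He, Z., Sun, Y., Liu, J., and Li, R. AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. *arXiv:2403.13565*, 2024.

Hodges, J. L. and Lehmann, E. L. The use of previous experience in reaching statistical decisions. *The Annals of Mathematical Statistics*, 23(3), 1952.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

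Li, S., Cai, T. T., and Li, H. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84(1), 2022.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

Lim, S. and Kolar, M. Joint-sparse transfer learning for high-dimensional multi-output regression. *arXiv:2609.30879*, 2026.

Ruelle, D. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108, 1987.

Wang, R. and Lin, X. Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. *arXiv:2606.08981*, 2026.
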